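# Quantum memory removes half the shot noise of parameter shift, and sometimes nearly all of it

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients and Fisher matrices of a variational quantum model are measured by running the circuit with one angle shifted at a time. Sulimov and Lehmann proved that plain readout of these circuits is asymptotically optimal, even against collective measurements, when their output states are treated as unrelated. The states come from one circuit, however, and we ask what that fact alone is worth. For noiseless circuits, stored copies of the unshifted state can serve as a common reference for all $p$ parameters. We construct a joint measurement that uses them, needs no description of the circuit, and has an error bound independent of the number of qubits. On wide shallow circuits it halves the budget for a gradient or a Fisher matrix, and no measurement does better. Near an eigenstate of the readout the saving can be of order $p$. If the shift angle is free, the factor two becomes four. The saving requires quantum memory: for generic circuits, adaptive measurements of one copy at a time gain nothing over plain readout until the number of copies is exponential in the number of unread qubits.

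## Introduction

The parameter-shift rule obtains a derivative of a quantum model from two circuits, with one gate angle moved forwards and backwards by $\pi/2$. A model with $p$ parameters thus supplies $1+2p$ states per training sample. From their mean readouts one forms the gradient, the empirical Fisher matrix and capacity measures such as the effective dimension [2]. Sulimov and Lehmann [1] showed that shot noise in these quantities can reverse a comparison between models. They also asked whether a better measurement of the same states could lower the noise. Their Theorem 2 says that it cannot, provided each state may vary independently of the others. They conclude that a further saving on these circuits needs knowledge of their structure.

The proviso leaves a question open. The states of a noiseless circuit cannot vary independently, because the two shifted state vectors of each parameter add up to $\sqrt2$ times the unshifted one. This holds whatever the gates are, so an experimenter who knows nothing else about the circuit can rely on it. Does it lower the cost?

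It does. A derivative is an overlap between two vectors, one belonging to the parameter and the other common to all parameters. Plain readout pays for the uncertainty in the common vector $p$ times. A joint measurement can pay for it once. We give such a measurement (Theorem 1) and matching lower bounds (Theorem 2). We then identify two settings in which the conclusion of Ref. [1] survives: measurements without quantum memory on a wide register (Theorem 3), and circuits with unknown noise in the limit of high precision (Proposition 4). Box 1 fixes the terms.

> **Box 1. Terms.**
>
> *Configuration and execution.* A configuration is a training sample together with either no shift or one shifted angle. An execution supplies one copy of its output state.
>
> *Strategy.* A procedure that requests $N$ copies and returns an estimate. Earlier outcomes may decide which configuration it requests next. It has no other access to the circuit.
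>
> *Plain readout.* Measuring the readout observable on each copy.
>
> *Single-copy strategy.* A strategy that measures each copy in any way it likes, but keeps only classical data from one copy to the next.

The nearest work is of three kinds. The first is quantum estimation theory. Ref. [1] applies the semiparametric bound of Tsang, Albarelli and Datta [3], whose framework also shows how constraints on a state can lower a bound. For a parametric family of pure states the Holevo bound is attainable [4,5], and recent papers study how many copies must be measured jointly to approach it in general models [6,7]. The optimal measurements there are built from a description of the state, which is not available here.

The second kind obtains cheaper gradients from stronger access: commuting generators [8], circuit layers and their inverses applied to stored states [9], or coherent oracles [10]. We use only the output states of the shift circuits.

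The third kind supplies our tools. Swap operators weighted by an observable estimate nonlinear functions of states [11,12], and their averages have dimension-free variance [13,14]. Gaussian pointers measure non-commuting observables jointly [4,15]. Noise that shrinks near an eigenstate is familiar from the zero-variance principle of quantum Monte Carlo [16]. Our single-copy bound uses the one-sided likelihood-ratio method of Chen, Cotler, Huang and Li [17], with a comparison of Haar and Gaussian averages like that of Ref. [18]. To our knowledge, the reference estimator, its optimal cost and the resulting separation for parameter shift are new.

## Results

### What do the shift states of an unknown circuit have in common?

Fix one sample. Let $f$ be a known readout observable with $\|f\|\le1$, and let each angle enter one Pauli rotation. Write $\psi$ for the unshifted output and $P_j$ for the generator of gate $j$, conjugated to the end of the circuit. The shifted outputs are

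$$
\psi_{j\pm}=\frac{\psi\pm\phi_j}{\sqrt2},\qquad \phi_j=-iP_j\psi,\qquad \langle\psi|\phi_j\rangle=-im_j ,\tag{1}
$$

with $m_j$ real. We call unit vectors $\psi,\phi_1,\dots,\phi_p$ with $\operatorname{Re}\langle\psi|\phi_j\rangle=0$ a *shift family*. Every shift family comes from some circuit (Methods), so Eq. (1) is all that an unknown noiseless circuit guarantees. Define

$$
\mu=\langle\psi|f|\psi\rangle,\quad \chi=(f-\mu)\psi,\quad V=\|\chi\|^2,\quad U_j=\|(f-\mu)\phi_j\|^2,\quad \langle\chi|\phi_j\rangle=d_j+ie_j .
$$

The real part $d_j$ is the derivative of $\mu$ with respect to angle $j$. Let $V_{j\pm}$ be the variance of $f$ in $\psi_{j\pm}$. The noise of plain readout has two sources:

$$
V_{j+}+V_{j-}\le\sum_\pm\|(f-\mu)\psi_{j\pm}\|^2=V+U_j .\tag{2}
$$

Since $d_j=\operatorname{Re}\langle\psi|f-\mu|\phi_j\rangle$, the term $V$ measures the sensitivity of $d_j$ to $\phi_j$. The term $U_j$ measures its sensitivity to the common vector $\psi$.

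If $\psi$ were known, we could measure $|\chi\rangle\langle\psi|+|\psi\rangle\langle\chi|$ in place of $f$. It gives the same shift difference, and for $m_j=0$ its second moment in either shifted state is $(V+d_j^2+e_j^2)/2$. The term $U_j$ has disappeared. This observable is linear in $|\psi\rangle\langle\psi|$, so swaps with copies of $\psi$ can stand in for knowledge of $\psi$. The difficulty is to let all $p$ parameters share the same copies.

**Theorem 1 (reference readout).** Fix $\delta>0$. Take $M$ copies of $\psi$ and $N_j/2$ copies of each of $\psi_{j\pm}$, where $M$ and every $N_j$ are at least $\delta N$ and $N$ is the total. Each shift family determines a matrix $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le\frac9{32}\sum_jU_j$. There is a joint measurement that depends only on $f$ and on guesses of $\mu$, $d_j$, $m_j$ and $\operatorname{Re}\Gamma$. If the guesses are accurate to $h\le1$, its estimate $\hat d$ has bias at most $C(N^{-1}+h^2)$ and satisfies

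$$
\mathbb E(\hat d-d)(\hat d-d)^{\mathsf T}\preceq
\operatorname{diag}\!\left(\frac{V+e_j^2}{2N_j}\right)+\frac{2\operatorname{Re}\Gamma+\delta I}{M}
+C\left(N^{-3/2}+\frac hN+h^4\right)I .\tag{3}
$$

The constant $C$ depends only on $p$ and $\delta$.

Plain readout of the same shifted copies has variance $(V_{j+}+V_{j-})/(2N_j)$. In Eq. (3) the $U_j$ enter only through $\Gamma$, and they are paid for by one pool of $M$ copies.

The guesses need no tomography. If the $|m_j|$ are bounded away from 1, a pilot of $N^{2/3}$ copies makes the last term $o(1/N)$, uniformly in the number of qubits (Methods).

### How many executions does the best measurement need?

Let samples $i=1,\dots,B$ each have a shift family, and let the target $T$ be a smooth vector-valued function of the $\mu_i$ and $d_{ij}$. The two main targets are a gradient and the empirical Fisher matrix

$$
F=\frac1B\sum_ig_ig_i^{\mathsf T},\qquad g_i=2r_id_i,\qquad r_i=\mu_i-y_i ,
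$$

with labels $y_i=\pm1$ and the Frobenius norm. Put $w_{i0}=\|\partial T/\partial\mu_i\|$ and $w_{ij}=\|\partial T/\partial d_{ij}\|$. Let $L_i$ be the operator norm of the Jacobian of $T$ with respect to the vector $d_i$.

As in Ref. [1], we use local minimax risk. Let $\mathcal N_r$ contain the shift families obtained by moving each vector by at most $r$ and then applying a common unitary that commutes with $f$. That unitary changes neither $T$ nor any readout statistic. Define

$$
K=\lim_{s\to\infty}\liminf_{N\to\infty}\;N\inf_{\text{strategies}}\;\sup_{\mathcal N_{s/\sqrt N}}\mathbb E\|\hat T-T\|^2 .
$$

A mean-square error $\varepsilon^2$ then costs about $K/\varepsilon^2$ executions. All upper bounds below also hold with $\limsup$. Plain readout with optimally divided shots has the constant

$$
K_{\rm plain}=\Bigl(\sum_iw_{i0}\sqrt{V_i}+\sum_{i,j}w_{ij}\frac{\sqrt{V_{ij+}}+\sqrt{V_{ij-}}}2\Bigr)^2 .\tag{4}
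$$

For $T=F$ this is the bound of Theorem 2 in Ref. [1].

**Theorem 2 (the optimal budget).** For any shift families,

$$
\sum_{i,j}w_{ij}\sqrt{\frac{V_i-d_{ij}^2}2}\;\le\;\sqrt K\;\le\;
\sum_{i,j}w_{ij}\sqrt{\frac{V_i+e_{ij}^2}2}
+\sum_i\Bigl[w_{i0}\sqrt{V_i}+\tfrac34L_i\Bigl(\sum_jU_{ij}\Bigr)^{1/2}\Bigr].\tag{5}
$$

For the gradient of one sample with $\|d\|^2\le pV/2$,

$$
\frac1{32}\le\frac{K}{p^2V+\sum_jU_j}\le\frac{25}{16}.\tag{6}
$$

So the part of the cost that is quadratic in $p$ depends on the variance of the *unshifted* state. The extra variance created by shifting enters only at order $p$.

The first consequence concerns circuits with bounded light cones, such as the fixed-depth brickwork of Ref. [1]. Call a sequence of $n$-qubit circuits *shallow* if:

- $f=n^{-1}\sum_qZ_q$, and $p$ is of order $n$;
- $nV_i$ is bounded below;
- for a fixed $\ell$, each $P_{ij}$ acts on at most $\ell$ qubits and has non-zero covariance with at most $\ell$ of the $Z_q$.

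The estimator is not told any of this.

**Corollary 1 (one half, and one quarter).** For shallow circuits, and for a gradient or a non-zero Fisher matrix,

$$
K/K_{\rm plain}=\tfrac12+O(n^{-1/2}).
$$

If each execution may shift one angle by an arbitrary amount, the optimal constant becomes $(\tfrac14+O(n^{-1/2}))K_{\rm plain}$. It is attained by shifts that tend to $\pm\pi$.

The last statement reverses the usual advice. For plain readout with equal variances, $\pi/2$ is the best shift [19], and the shift difference vanishes at $\pi$.

**Corollary 2 (a saving of order $p$).** Under the hypothesis of Eq. (6), $K_{\rm plain}\le16pK$. For all large $p$ there are circuits with a one-qubit readout for which $K_{\rm plain}\ge pK/12$, both for the gradient and for the Fisher matrix.

The example is a confident classifier, whose readout is wrong with probability $1/p$ and becomes uncertain when any angle is shifted. Its budget is quadratic in $p$ with plain readout and linear in $p$ with reference readout.

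### Is the memory necessary?

Could a cleverer measurement of individual copies obtain the same saving? Let $E_x$ project on the eigenspace of $f$ with eigenvalue $x$, and let $D$ be the smallest dimension of these spaces. Thus $D\ge2^a$ when $a$ qubits are unread. Call the families *generic* if $E_x\psi_i$ and $E_x\phi_{ij}$ are linearly independent over the reals for all $i,j,x$. Almost all families are generic, and so is the example of Corollary 2.

**Theorem 3 (single copies gain nothing).**

(a) Draw the families from any prior, and then apply a Haar-random unitary commuting with $f$. The Bayes risk for $T$ of any single-copy strategy with $N$ copies is at least $e^{-N^2/(2D)}$ times the smallest Bayes risk of a strategy that uses plain readout.

(b) For generic families, add unread qubits as $N$ grows, so that $N^2/D\to0$. The constant $K$, restricted to single-copy strategies, then equals $K_{\rm plain}$. The bounds of Theorem 2 for unrestricted strategies are unchanged.

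Only $3\log_2N$ unread qubits are needed in (b). Part (a) holds at every $N$ and every register size, whereas the bound of Ref. [1] is asymptotic at fixed size.

Purity is needed as well. Call a circuit *noisy* if arbitrary parameter-independent channels may act between its rotations.

**Proposition 4 (unknown noise frees the states).** Fix $n$ and $0<\eta<1$, and replace each configuration state $\rho_c$ by $(1-\eta)\rho_c+\eta2^{-n}I$. Every sufficiently small perturbation of this collection of states is produced by some noisy circuit. Theorem 2 of Ref. [1] therefore applies to the class of noisy circuits at this point.

## Discussion

The optimality of plain readout for parameter shift depends on who is measuring. It holds without memory on a wide register, and it holds at high precision under unknown noise. It fails for an observer who can store the outputs of a noiseless circuit, even one who knows nothing about the gates. Theorem 2 of Ref. [1] is correct for its model of unrelated states, but that model is larger than the class of noiseless circuits.

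Several limits should be stated. The measurement holds all copies for one sample at once, so it is not a proposal for present processors. Noise that moves each state by $\eta$ in trace distance can move the means of our observables by order $\eta$. The remainder in Theorem 1 is independent of the dimension, but we have not optimised its dependence on $p$. The leading constant is determined when the reference term in Eq. (5) and the overlaps $d_j,e_j$ are negligible; otherwise Eq. (6) gives only the order, and only for the gradient. Finally, only one angle is shifted per execution, so designs that exploit known structure [8] are not covered.

## Methods

### Standard tools

We use two published results.

*The van Trees inequality* [20]. Let a parameter $t$ have a smooth, compactly supported prior with Fisher information $I_0$. Let $\bar I$ and $\bar J$ be the prior averages of the data's Fisher information and of $\partial T/\partial t$. Then the Bayes risk of any estimator is at least $\operatorname{tr}[\bar J(\bar I+I_0)^{-1}\bar J^{\mathsf T}]$. We use a fixed prior rescaled to a radius of order $s/\sqrt N$, so that $I_0=O(N/s^2)$.

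*The Braunstein–Caves inequality* [21]. The Fisher information of any measurement is at most the quantum Fisher information. For a curve of unit vectors the latter is at most $4\|\dot\psi\|^2$. It cannot increase under a channel, and it adds when an independent copy is appended, also conditionally on a classical record. A strategy's Fisher information is therefore at most $\sum_c\mathbb E[N_c]\,\mathcal I_c$, where $\mathcal I_c$ is the quantum Fisher information of configuration $c$ and $N_c$ counts its copies.

### Every shift family comes from a circuit

The overlap $\langle\psi|i\phi_j\rangle=m_j$ is real, so the vectors $\psi\pm i\phi_j$ are orthogonal. Choose a unitary conjugate $P_j$ of $Z_1$ that has them in its $\pm1$ eigenspaces. Then $P_j\psi=i\phi_j$. Prepare $\psi$, apply $\prod_je^{-i\theta_jP_j/2}$, and evaluate at $\theta=0$. With several samples, let the fixed gates depend on the input.

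### Proof of Theorem 1

Throughout, $O(\cdot)$ hides constants that depend only on $p$ and $\delta$.

**Two-copy observables.** Drop the index $j$, and write $\rho$ and $\rho_\pm$ for the projectors on $\psi$ and $\psi_\pm$. Let $\mu',m',d'\in[-1,1]$ be the guesses, and set

$$
\tilde f=f-\mu',\qquad a_\pm=\frac1{1\pm im'},\qquad b_\pm=\mp\frac{d'}{1+m'^2},
$$

$$
H_\pm=(a_\pm\,\tilde f\otimes1+\bar a_\pm\,1\otimes\tilde f+b_\pm)\,\mathrm{SWAP}.
$$

These operators are Hermitian and have norm at most 5. Their expectation in $\rho\otimes\rho_\pm$ equals both $\operatorname{tr}O_\pm\rho_\pm$ and $\operatorname{tr}R_\pm\rho$, where

$$
O_\pm=a_\pm\rho\tilde f+\bar a_\pm\tilde f\rho+b_\pm\rho,\qquad
R_\pm=a_\pm\tilde f\rho_\pm+\bar a_\pm\rho_\pm\tilde f+b_\pm\rho_\pm .
$$

Let $A$ be $d'/2$ plus half the difference between the averages of $H_+$ and $H_-$. Each average runs over all pairs formed by a reference copy and a copy of the corresponding shifted state. Equation (1) gives

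$$
\langle\psi_\pm|\psi\rangle=\frac{1\pm im}{\sqrt2},\qquad \langle\chi|\psi_\pm\rangle=\pm\frac{d+ie}{\sqrt2}.\tag{7}
$$

An error in $\mu'$ changes the two averages equally and cancels. The mean of $A$ is therefore

$$
t=d\,\frac{1+mm'}{1+m'^2}-\frac{d'(1+m^2)}{2(1+m'^2)}+\frac{d'}2
=d+\frac{(m-m')\bigl[(d-d')m'-d'(m-m')/2\bigr]}{1+m'^2}.\tag{8}
$$

Hence $t=d+O(h^2)$.

For exact guesses, Eq. (7) gives

$$
O_\pm\psi_\pm=\frac{\chi\pm ie\,a_\pm\psi}{\sqrt2},\qquad
R_\pm\psi=\frac{(\tilde f\mp ie\,\bar a_\pm)\psi_\pm}{\sqrt2}.
$$

The variance of $O_\pm$ in $\psi_\pm$ is thus at most $(V+e^2)/2$. With $R=(R_+-R_-)/2$,

$$
\xi:=(1-\rho)R\psi=\tfrac12(1-\rho)\Bigl(f-\mu+\frac{em}{1+m^2}\Bigr)\phi .
$$

We have $\|(1-\rho)(f-\mu)\phi\|^2=U-d^2-e^2$ and $\|(1-\rho)\phi\|^2=1-m^2$. Also $m^2(1-m^2)\le(1+m^2)^2/8$. So, by the Cauchy–Schwarz inequality,

$$
2\|\xi\|\le\sqrt{U-e^2}+|e|/\sqrt8\le\sqrt{9U/8}.
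$$

Define $\Gamma_{jk}=\langle\xi_j|\xi_k\rangle$. This has the stated trace bound. Inexact guesses change the variances and $\Gamma$ by $O(h)$.

**Covariances.** Let $\Psi$ be the product state of all copies. Decompose $(A_j-t_j)\Psi$ according to which registers are orthogonal to their initial vectors. The components are mutually orthogonal, and there are three kinds:

- one reference register, carrying $(1-\rho)R_j\psi/M$;
- one shifted register, carrying $\pm(1-\rho_{j\pm})O_{j\pm}\psi_{j\pm}/N_j$;
- one register of each kind, with total squared norm $O(N^{-2})$.

Only the first kind is shared between different $j$. Consequently

$$
\langle(A_j-t_j)(A_k-t_k)\rangle=\delta_{jk}\frac{v_j}{N_j}+\frac{\Gamma_{jk}}M+O(h/N+N^{-2}),\qquad v_j\le\frac{V+e_j^2}2 .\tag{9}
$$

**Commutators.** Put $Y_{jk}=-iM[A_j,A_k]$. For $j\ne k$, a term of $A_j$ commutes with a term of $A_k$ unless they share a reference register. So $Y_{jk}$ is an average of bounded three-register operators. Any one of these overlaps a fraction $O(1/N)$ of the others, and a fraction $O(1/N)$ of the terms of any $A_l$. With Eq. (9) this gives

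$$
\|(Y_{jk}-2\operatorname{Im}\Gamma_{jk})\Psi\|=O(N^{-1/2}+h),\qquad \|[A_l,Y_{jk}]\|=O(1/N).\tag{10}
$$

**The joint measurement.** Take $p$ pointers with positions $Q_j$ and momenta $\Pi_j$. Prepare them in a real centred Gaussian wavefunction $\Omega$ with position covariance $\Sigma=(\Gamma'+\delta I)/2$, where $\Gamma'\succeq0$ is the guess of $\operatorname{Re}\Gamma$. The momentum covariance is $\Sigma^{-1}/4$, and $\operatorname{Re}\langle Q_j\Pi_k\rangle=0$.

Apply $e^{-i\Lambda}$ with $\Lambda=\sqrt M\sum_kA_k\Pi_k$, measure the positions, and report $\hat d_j=Q_j/\sqrt M$. In the Heisenberg picture,

$$
e^{i\Lambda}Q_je^{-i\Lambda}=Q_j+\sqrt M\int_0^1e^{iu\Lambda}A_je^{-iu\Lambda}\,du
=Q_j+\sqrt MA_j+\tfrac12\sum_kY_{jk}\Pi_k+\mathcal E_j .
$$

The remainder $\mathcal E_j$ commutes with the momenta. By Taylor's theorem and Eq. (10), its norm at momentum $\Pi$ is $O(|\Pi|^2N^{-1/2})$. Hence $e^{i\Lambda}Q_je^{-i\Lambda}-\sqrt Mt_j$ maps $\Psi\otimes\Omega$ to

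$$
\sqrt M(A_j-t_j)\Psi\otimes\Omega+\Psi\otimes\Bigl(Q_j+\sum_k\operatorname{Im}\Gamma_{jk}\Pi_k\Bigr)\Omega+O(N^{-1/2}+h).
$$

The two displayed vectors are orthogonal, also for different $j$. Taking real inner products shows that $M\,\mathbb E(\hat d-t)(\hat d-t)^{\mathsf T}$ equals $M$ times the real part of Eq. (9), plus

$$
\Sigma+\tfrac14(\operatorname{Im}\Gamma)\Sigma^{-1}(\operatorname{Im}\Gamma)^{\mathsf T}+O(N^{-1/2}+h).\tag{11}
$$

Since $\Gamma\succeq0$, a Schur complement of its real form gives

$$
(\operatorname{Im}\Gamma)(\operatorname{Re}\Gamma+\delta I)^{-1}(\operatorname{Im}\Gamma)^{\mathsf T}\preceq\operatorname{Re}\Gamma .
$$

The main term of Eq. (11) is therefore at most $\operatorname{Re}\Gamma+\delta I/2+O(h)$. Finally $\langle Q_j\rangle=\langle\Pi_k\rangle=0$, so $\mathbb E\hat d_j=t_j+O(1/N)$. Together with Eq. (8), this proves the bias bound and Eq. (3). ∎

**The pilot.** Plain readout estimates $\mu$ and $d_j$. The identities

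$$
\operatorname{tr}\rho_+\rho_-=m^2,\qquad \operatorname{Im}\operatorname{tr}\rho\rho_+\rho_-=m(1-m^2)/2
$$

determine $m$ smoothly when $|m|$ is bounded away from 1. The entries $\Gamma_{jk}=\operatorname{tr}\rho R_jR_k-\operatorname{tr}\rho R_j\operatorname{tr}\rho R_k$ are smooth functions of $\mu,d_j,m_j$ and of traces of products of $f$ with at most three states. The real and imaginary parts of each such trace are means of bounded observables on at most three copies.

By Hoeffding's inequality, $N^{2/3}$ pilot copies give $h\le N^{-0.3}$ except with probability $O(e^{-cN^{1/15}})$. If the guesses are kept in bounded ranges, this exceptional event contributes $o(1/N)$ to the risk.

### Proof of Theorem 2

**Upper bound.** Take the guesses from the centre of $\mathcal N_{s/\sqrt N}$. They are invariant under unitaries commuting with $f$, so $h=O(s/\sqrt N)$ throughout the neighbourhood. Apply Theorem 1 to each sample, and estimate $\mu_i$ by plain readout of $N_{i0}$ further copies. Insert the estimates into the linearisation of $T$ at the guesses, whose error is $O(h^2)$. Different samples are independent, so the risk is at most

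$$
\sum_i\Bigl[\frac{w_{i0}^2V_i}{N_{i0}}+\sum_j\frac{w_{ij}^2(V_i+e_{ij}^2)}{2N_{ij}}+\frac{L_i^2\bigl(\frac9{16}\sum_jU_{ij}+p\delta\bigr)}{M_i}\Bigr]+o(1/N).
$$

Choose each count proportional to the square root of its numerator, giving any vanishing numerator an arbitrarily small share. Letting $\delta\to0$ proves the upper bound in Eq. (5).

**Lower bound from the $\phi_{ij}$.** For each pair $(i,j)$, replace $\phi$ by $(\phi+t\chi)/\|\phi+t\chi\|$, with its own parameter $t$. This is still a shift family, since $\chi\perp\psi$. At $t=0$,

$$
\dot\phi=\chi-d\phi,\qquad \|\dot\phi\|^2=\dot d=V-d^2 .
$$

Only the two states $\psi_{ij\pm}$ move, and each has quantum Fisher information at most $2(V_i-d_{ij}^2)$. Let $\bar N_{ij}$ be the expected number of copies of these two states. Omitting pairs with $V_i=d_{ij}^2$, the van Trees inequality bounds the risk below by

$$
(1-o(1))\sum_{i,j}\frac{w_{ij}^2(V_i-d_{ij}^2)^2}{2(V_i-d_{ij}^2)\bar N_{ij}+O(N/s^2)} .
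$$

Since $\sum\bar N_{ij}\le N$, the Cauchy–Schwarz inequality gives the lower bound in Eq. (5).

**Lower bound from $\psi$.** For one sample, put $z_j=(1-\rho)(f-\mu)(1-\rho)\phi_j$. Rotate the whole family by $\exp(|u\rangle\langle\psi|-|\psi\rangle\langle u|)$, with $u$ in the real span of the $z_j$. To first order, $d_j$ changes by $\operatorname{Re}\langle u|z_j\rangle$. The generator has norm $\|u\|$, so in orthonormal coordinates each copy has quantum Fisher information at most $4I$ at $u=0$. The van Trees inequality gives $K\ge\frac14\sum_j\|z_j\|^2$.

Now $(f-\mu)\phi_j=z_j+(d_j+ie_j)\psi-im_j\chi$, and $d_j^2+e_j^2\le V(1-m_j^2)$. Hence $U_j\le2\|z_j\|^2+2V$, and

$$
K\ge\tfrac18\sum_jU_j-\tfrac14pV .
$$

If $\|d\|^2\le pV/2$, Eq. (5) and $\sqrt{1-x}\ge1-x$ give $K\ge p^2V/8$. Combining the two bounds, $p^2V\le8K$ and $\sum_jU_j\le24K$. This is the lower bound in Eq. (6). The upper bound follows from Eq. (5), $e_j^2\le V$ and the Cauchy–Schwarz inequality. ∎

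### Proofs of the corollaries

**Weights.** For a gradient, $w_0=0$ and $w_j=L=1$. For the Fisher matrix, samples with $g_i=0$ have zero weight. For the others, put $\kappa_i=\sqrt8|r_i|\|g_i\|/B$. Differentiation gives

$$
w_{ij}=\kappa_i\sqrt{1+g_{ij}^2/\|g_i\|^2},\qquad L_i=\sqrt2\,\kappa_i,\qquad w_{i0}=\sqrt2\,\kappa_i\|d_i\|/|r_i| .
$$

In particular $p\kappa_i\le\sum_jw_{ij}\le(p+\frac12)\kappa_i$. Also $V_i\le1-\mu_i^2\le2|r_i|$.

**Corollary 1.** The part of $f$ that overlaps $P_j$ has norm at most $\ell/n$, and the rest commutes with $P_j$. So $\sqrt{V_{j\pm}}$ and $\sqrt{U_j}$ both lie within $2\ell/n$ of $\sqrt V$. The covariance assumption gives $|d_j+ie_j|\le\ell/n$, and hence $\|d\|/|r|=O(\sqrt p)$.

Since $V$ is at least of order $1/n$, sample $i$ contributes $\kappa_ip\sqrt{V_i}$ to $\sqrt{K_{\rm plain}}$ and $\kappa_ip\sqrt{V_i/2}$ to both sides of Eq. (5), up to relative error $O(n^{-1/2})$. For a gradient, read $\kappa_i=1$. This proves the factor one half.

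For a shift by $\pm\alpha$ the states are $c\psi\pm\sigma\phi$, with $c=\cos(\alpha/2)$ and $\sigma=\sin(\alpha/2)$. Along the curve in $\phi$ used above, their quantum Fisher information is at most $4(V-d^2)$ for every $\alpha$. This gives the lower bound of one quarter.

For the upper bound let $\tau=\sigma/c$, and use

$$
H_\pm=\Bigl(\frac{a_\pm\tilde f\otimes1+\bar a_\pm1\otimes\tilde f}{2\sigma c}\mp\frac{d'|a_\pm|^2}{2c^2}\Bigr)\mathrm{SWAP},\qquad a_\pm=\frac1{1\pm i\tau m'} .
$$

Equation (8) holds with $\tau m,\tau m'$ in place of $m,m'$. For exact guesses, the same calculation as before gives

$$
O_\pm\psi_\pm=\frac{\chi}{2\sigma}\pm\frac{ie\,a_\pm\psi}{2c},\qquad
\xi=\tfrac12(1-\rho)\Bigl(f-\mu+\frac{e\tau^2m}{1+\tau^2m^2}\Bigr)\phi .
$$

So $v\le V/(4\sigma^2)+e^2/(4c^2)$ and $2\|\xi\|\le\sqrt U+\tau|e|/2$. The rest of the proof of Theorem 1 is unchanged, with constants that also depend on $\alpha$. Taking $c^2=n^{-1/2}$ gives $v\le(\frac14+O(n^{-1/2}))V$ and $\|\xi\|=O(\sqrt V)$, as required. ∎

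**Corollary 2.** Equations (2) and (4) give $K_{\rm plain}\le\frac p2\sum_j(V+U_j)$, which is at most $16pK$ by Eq. (6).

For the example take $f=Z_1$, one sample with label 1, and $q=1/p$. Let a second register have orthonormal states $|0\rangle,\dots,|p\rangle$, and set

$$
\psi=\bigl(\sqrt{1-q}\,|0\rangle+\sqrt q\,|1\rangle\bigr)|0\rangle,\qquad
\phi_j=\sqrt q\,\chi/\sqrt V+\sqrt{1-q}\,|+\rangle|j\rangle .
$$

Then $m_j=e_j=0$, $V=4q(1-q)$, $\|d\|^2=V$ and $|r|=2q$. As $p\to\infty$, $U_j\to2$ and $V_{j\pm}\to3/4$. In units of $\kappa^2$, $K_{\rm plain}\sim3p^2/4$. Equation (5) gives $K\le(49/8+o(1))p$ for the gradient and $K\le((\sqrt2+3/2)^2+o(1))p$ for the Fisher matrix. Both ratios exceed $p/12$ for large $p$. ∎

### Proof of Theorem 3

**Part (a).** Refine all measurements to rank one, and let $W$ be the random unitary. A transcript fixes the requested states $\psi_1,\dots,\psi_N$ and unnormalised measurement vectors $u_1,\dots,u_N$. Its probability is $|q(W)|^2$, where

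$$
q(W)=\prod_{k=1}^N\langle u_k|W|\psi_k\rangle .
$$

Let $G$ be block diagonal, with independent complex Gaussian entries of variance $1/D_x$ in the eigenspace of dimension $D_x$. Decompose the $N$th tensor power under the group $\prod_xU(D_x)$. This gives $q(G)=\sum_\lambda\operatorname{tr}[\lambda(G)X_\lambda]$, summed over inequivalent irreducible polynomial representations. Since $WG$ has the law of $G$, Schur orthogonality yields

$$
\mathbb E|q(G)|^2=\sum_\lambda\frac{\mathbb E\|\lambda(G)X_\lambda\|_F^2}{\dim\lambda}
\le\bigl\|\mathbb E(G^*G)^{\otimes N}\bigr\|\;\mathbb E|q(W)|^2 .
$$

Consider a sector with $N_x$ tensor factors in eigenspace $x$. By Wick's formula, $\mathbb E(G^*G)^{\otimes N}$ acts there as a non-negative combination of permutations, with total weight

$$
\prod_x\prod_{k<N_x}(1+k/D_x)\le e^{N^2/(2D)} .
$$

This bounds the operator norm.

The factors of $q(G)$ are jointly circular complex Gaussian, so $\mathbb E|q(G)|^2$ is the permanent of their covariance matrix. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries [22]. Therefore

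$$
\mathbb E|q(W)|^2\ge e^{-N^2/(2D)}\prod_k\langle u_k|\bar\rho_k|u_k\rangle,\qquad
\bar\rho_k=\sum_x\|E_x\psi_k\|^2\frac{E_x}{D_x}.
$$

The product on the right is the probability of the same transcript when each copy is read plainly and replaced by the maximally mixed state of the observed eigenspace. That procedure needs only the plain-readout outcomes. Since $T$ does not depend on $W$, multiplying by the loss and averaging proves (a).

**Part (b).** We first show that the readout distributions $\pi_0,\pi_{j\pm}$ of a generic family can be varied independently. Let $u_x=E_x\psi/\|E_x\psi\|$. Let $v_{jx}$ be the normalised part of $E_x\phi_j$ that is orthogonal to $u_x$ in the real inner product. Given nearby distributions $\pi'_0,\pi'_{j\pm}$, set

$$
E_x\psi'=\sqrt{\pi_0'}\,u_x,\qquad E_x\phi_j'=\alpha u_x+\beta v_{jx},
$$

$$
\alpha=\frac{\pi_{j+}'-\pi_{j-}'}{2\sqrt{\pi_0'}},\qquad \beta=\sqrt{\pi_{j+}'+\pi_{j-}'-\pi_0'-\alpha^2},
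$$

with all distributions evaluated at $x$. Genericity makes $\pi_0$ and $\beta$ positive at the centre, so this map is smooth nearby. Summing over $x$ gives $\|\phi_j'\|=1$ and $\operatorname{Re}\langle\psi'|\phi_j'\rangle=0$. The result is a shift family with the prescribed distributions.

Now tilt each distribution $\pi_c(x)$ by a factor proportional to $e^{t_cx}$. At $t=0$, one plain readout of configuration $c$ has Fisher information $V_c$ about $t_c$, and its mean $\mu_c$ has derivative $V_c$. The van Trees and Cauchy–Schwarz inequalities bound the scaled Bayes risk of plain readout below by

$$
\Bigl(\sum_c\|\partial T/\partial\mu_c\|\sqrt{V_c}\Bigr)^2=K_{\rm plain}
$$

in the limit. Part (a) transfers this bound to all single-copy strategies, and plain readout attains it.

Unread qubits change none of the quantities in Eq. (5). The constant of Theorem 1 is independent of the dimension, so the upper bound in Eq. (5) persists. The lower bounds persist because the same curves remain available. ∎

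### Proof of Proposition 4

Treat each sample separately, and let $\vartheta$ be the displacement of the angles. With probability $1-\eta$, run the original circuit. Otherwise choose uniformly one of the $2p+1$ functions $1,\sin\vartheta_j,\cos\vartheta_j$, and generate a random sign with that mean. For the non-constant functions this is done by passing a qubit through gate $j$ and measuring it. Output $2^{-n}I\pm\Delta$ according to the sign, where $\Delta$ is a small traceless Hermitian matrix attached to the chosen function.

These functions span all functions on the $2p+1$ configurations. The matrices $\Delta$ can therefore be chosen to produce any sufficiently small perturbation of the configuration states. ∎
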